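# A SHARP DIMENSION-FREE BOUND ON THE LONG-TERM GROWTH RATE OF A PORTFOLIO WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

We consider an investor with logarithmic utility who holds a bank account and $n$ log-normal stocks, cannot borrow or sell short, and pays proportional transaction costs. Without costs, the growth rate of a constant-proportion portfolio is the average growth rate of its assets plus an excess growth rate earned by rebalancing. We prove that the optimal growth rate with costs is at least the frictionless optimum computed with the excess growth rate multiplied by $2/(1+\sqrt{1+w^2})$. Here $w-\operatorname{arsinh}w=\ell$, and $\ell$ is the largest logarithmic cost of exchanging two assets valued at mid prices. The bound holds for every $n$ and all costs, and the factor is best possible for each $n$ and each choice of costs. An explicit tolerance band policy of width $w$ secures the bound. Equality is possible only if the target portfolio consists of one asset, or of two assets in equal proportions.

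Key Words: transaction costs, growth-optimal portfolio, excess growth rate, tolerance band, sharp inequality, singular ergodic control

## 1. INTRODUCTION

An investor divides her wealth between a bank account and $n$ stocks with log-normal prices. She may neither borrow nor sell short, she pays a proportional commission on each trade, and she wants the fastest long-run growth. In the absence of commissions she keeps fixed proportions. Part of her growth, called the excess growth rate (Fernholz and Shay 1982) or diversification return (Booth and Fama 1992), is then produced by the rebalancing itself, which requires an infinite volume of trade. We ask how much of this part survives the commissions when $n$ is arbitrary, and which policy secures it.

For one stock the answer is known. Taksar, Klass, and Assaf (1988) showed that the proportion of wealth in the stock should be kept in an interval. Akian, Sulem, and Taksar (2001, Sec. 9.2) obtained the growth rate in closed form, and Gerhold, Muhle-Karbe, and Schachermayer (2013) treated the problem by duality.

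For several stocks, one line of work characterizes the solution. Akian, Sulem, and Taksar (2001) identified the growth rate as the constant in an ergodic variational inequality, which they solved numerically for $n=2$. For related criteria, Chen and Dai (2013) described the trading regions, Chen and Qian (2026) proved regularity of the value function, and Jeon, Kim, and Oh (2026) constructed the optimal policy for two stocks under an interior condition. These results leave the growth rate implicit. The explicit solution of Liu (2004) requires uncorrelated stocks and exponential utility, so that the problem splits.

A second line of work lets the costs tend to zero. The loss is then of order $2/3$ in the costs (Janeček and Shreve 2004). In several dimensions its coefficient is given by another free boundary problem (Possamaï, Soner, and Touzi 2015). Bouchard and Muhle-Karbe (2018) proved bounds of this order in general markets, for small costs and with a model-dependent constant. Dempster, Evstigneev, and Schenk-Hoppé (2007) showed that growth induced by volatility persists under sufficiently small costs.

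Here we prove an inequality in the model of Akian, Sulem, and Taksar which holds for all $n$ and all costs, with the best constant (Theorem 2.1). It says that transaction costs do no more harm than multiplying the excess growth rate by an explicit factor, which depends on the costs alone. We know of no earlier sharp bound of this kind for several stocks. The factor comes from their one-stock solution in the exceptional case where the Merton proportion is $1/2$. That case turns out to be the worst among all markets, in all dimensions.

The result is stated in Section 2. The policy that secures it sells the most overweight asset and buys the most underweight one whenever they drift too far apart. It is constructed path by path in Section 3. The main step is the construction of a potential function from harmonic means (Section 4). Its Hessian is bounded by a function of a single symmetric operator, which reduces an estimate in dimension $n$ to a scalar inequality. This gives a lower bound on wealth for all continuous semimartingale prices (Section 5). Sharpness is proved in Section 6. In Section 7 we solve exactly a problem with an even number of similar stocks and unknown correlations, locate the no-transaction region, and give a bound for power utility. Section 8 contains numerical values. We do not determine the optimal policy of a given market, we do not treat prices with jumps, and sharpness is claimed for logarithmic utility only.

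## 2. FORMULATION OF THE PROBLEM AND MAIN RESULT

Let $(B_1,\dots,B_n)$ be a Brownian motion, relative to a given filtration, with positive definite covariance matrix $a$. The bank is asset $0$, and we set $B_0=0$ and $a_{0i}=a_{i0}=0$. Prices are
$$P_i(t)=\exp(b_it+B_i(t)),\qquad b_0=r,\quad b_i=\alpha_i-\tfrac12a_{ii}\quad(i\ge1).$$
A policy is a family of adapted nondecreasing càdlàg processes $\mathcal L_i,\mathcal M_i$, the cumulative purchases and sales. The amounts held satisfy
$$dS_0=S_0\frac{dP_0}{P_0}+\sum_{i=1}^n\big[(1-\mu_i)d\mathcal M_i-(1+\lambda_i)d\mathcal L_i\big],\qquad dS_i=S_i\frac{dP_i}{P_i}+d\mathcal L_i-d\mathcal M_i,$$
where $0\le\mu_i<1$, $\lambda_i\ge0$ and $\lambda_i+\mu_i>0$. The policy is admissible if all the $S_i$ stay nonnegative. Net wealth is $W=S_0+\sum_{i\ge1}(1-\mu_i)S_i$, and we assume $W(0^-)>0$. The growth rate of a policy is $\liminf_{T\to\infty}T^{-1}E\log W(T)$, and $\pi$ denotes its supremum over admissible policies.

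Let $\Delta$ be the set of probability vectors on $\{0,\dots,n\}$, with vertices $e_0,\dots,e_n$. For $\theta\in\Delta$, put
$$v_i(\theta)=(e_i-\theta)\cdot a(e_i-\theta),\qquad \Gamma(\theta)=\frac12\sum_i\theta_iv_i(\theta)=\frac12\Big(\sum_i\theta_ia_{ii}-\theta\cdot a\theta\Big),$$
$$H_k(\theta)=\theta\cdot b+k\,\Gamma(\theta).\tag{2.1}$$
The function $\Gamma$ is the excess growth rate. It is strictly concave on $\Delta$. Without costs the optimal growth rate is $\pi^*=\max_\Delta H_1$, attained at the Merton point $y^*$, and $\pi\le\pi^*$.

We value positions at mid prices. Set $\lambda_0=\mu_0=0$ and
$$x_i=\sqrt{(1+\lambda_i)(1-\mu_i)}\;S_i,\qquad \ell_i=\log\frac{1+\lambda_i}{1-\mu_i},\qquad \ell=\max_{i\ne j}\frac{\ell_i+\ell_j}{2}.\tag{2.2}$$
One unit of $x_i$ costs $e^{\ell_i/2}$ and sells for $e^{-\ell_i/2}$. It can therefore be exchanged for at least $e^{-\ell}$ units of any other $x_j$. Define $w_\ell>\ell$ and $\kappa_\ell\in(0,1)$ by
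$$w_\ell-\operatorname{arsinh}w_\ell=\ell,\qquad \kappa_\ell=\frac{2}{1+\sqrt{1+w_\ell^2}}.\tag{2.3}$$
Since $w_\ell=\sinh(w_\ell-\ell)$, the number $\tau=\tanh\frac{w_\ell-\ell}{2}$ satisfies
$$\kappa_\ell=1-\tau^2=2\tau/w_\ell.\tag{2.4}$$

THEOREM 2.1. *Let $n\ge1$, and let $\theta$ be the maximizer of $H_{\kappa_\ell}$ on $\Delta$.*

(i) *We have*
$$\pi\ \ge\ \max_{\Delta}H_{\kappa_\ell}.\tag{2.5}$$
*More precisely, the band policy of Section 3 with target $\theta$ and width $w_\ell$ satisfies*
$$E\log W(T)\ge\log W(0^-)+T\,H_{\kappa_\ell}(\theta)-w_\ell-2\ell\qquad\forall T\ge0,$$
*and $\liminf_{T\to\infty}T^{-1}\log W(T)\ge H_{\kappa_\ell}(\theta)$ almost surely.*

(ii) *For every $n$, all costs and every matrix $a$, there are $r$ and $\alpha$ for which (2.5) is an equality and $\theta=y^*$ is the midpoint of an edge of $\Delta$. In particular, $\kappa_\ell$ cannot be replaced by a larger number.*

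(iii) *Inequality (2.5) is strict unless $\theta$ is a vertex or the midpoint of an edge of $\Delta$.*

Parts (i) and (iii) are proved in Section 5, and part (ii) in Section 6.

COROLLARY 2.2. *For all $n$ and all costs,*
$$\pi^*-\pi\le(1-\kappa_\ell)\,\Gamma(y^*)\le(3\ell/4)^{2/3}\,\Gamma(y^*).$$
*The first inequality is an equality in the markets of Theorem 2.1(ii).*

*Proof.* The first inequality reads $\pi\ge H_{\kappa_\ell}(y^*)$. For the second, put $s=w_\ell-\ell$. Then $\ell=\sinh s-s\ge s^3/6$, so $\tau^2\le s^2/4\le(3\ell/4)^{2/3}$. □

REMARK 2.3. For $n=1$ and $y^*=(\frac12,\frac12)$, equation (9.17) of Akian, Sulem, and Taksar (2001) is (2.3), with $1+\nu=e^{2\ell}$ and $2\bar y-1=\tau$. In their notation, $\kappa_\ell=4\bar y(1-\bar y)$.

## 3. THE BAND POLICY

Fix a target $\theta\in\Delta$, with support $I$, and a width $w>\ell$. In this section the prices are arbitrary positive continuous functions with $P_i(0)=1$. After an initial transaction the investor holds
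$$x_i=\theta_iz_i,\qquad z_i=\psi_iP_i\qquad(i\in I).$$
Thus $z_i$ measures the holding of asset $i$ relative to its target, and $\psi_i$ changes only through trades. We write $d\psi_i=d\psi_i^+-d\psi_i^-$ for the Jordan decomposition.

DEFINITION 3.1. The *band policy* is given by positive continuous functions $\psi_i$ of locally finite variation, with $\psi_i(0)=e^{-\ell}W(0^-)$, such that

(a) $\max z\le e^w\min z$ at all times;

(b) $d\psi_i^-$ is carried by $\{z_i=e^w\min z\}$, and $d\psi_i^+$ is carried by $\{e^wz_i=\max z\}$;

(c) $\sum_i\theta_iP_i\,d\psi_i^+=e^{-\ell}\sum_i\theta_iP_i\,d\psi_i^-$.

The initial position is affordable because $\ell_i/2\le\ell$. By (b), the assets bought and sold at any one time are distinct, so by (c) and (2.2) the sales pay for the purchases. Any cash left over stays in the bank, and we do not count it in $x_0$. Hence the policy is admissible once it is adapted, and
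$$W\ge e^{-\ell}\sum_i\theta_iz_i.\tag{3.1}$$

PROPOSITION 3.2. *For each continuous price path there is exactly one band policy, and $\psi(t)$ is a measurable function of the path up to time $t$.*

*Proof.* Put $\rho=1-\ell/w$, $R=e^{w-\ell}$, $f=\psi^\rho$, $p=P^\rho$ and $g=fp$, coordinatewise. Condition (a) says that $g$ lies in the cone $\mathcal C=\{g>0:\max g\le R\min g\}$. Condition (b) keeps its form, with $f,g,R$ in place of $\psi,z,e^w$. We have $p_i\,df_i=\rho z_i^{\rho-1}P_i\,d\psi_i$ and $e^{w(\rho-1)}=e^{-\ell}$. So, given (b), condition (c) is equivalent to the conservation law
$$\sum_i\theta_ip_i\,df_i=0.\tag{3.2}$$

(i) *A projection.* For a positive vector $g\notin\mathcal C$, let $c$ be the unique solution of
$$\sum_i\theta_i(c-g_i)^+=\sum_i\theta_i(g_i-Rc)^+.$$
Both sides are then positive. Let $\Pi g$ be obtained by truncating each $g_i$ to $[c,Rc]$, and put $\Pi g=g$ on $\mathcal C$.

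If $g\le\bar g$ and $\bar g\in\mathcal C$, then $\Pi g\le\bar g$. Otherwise $c>\bar g_i$ for some $i$, and some $j$ satisfies $g_j>Rc>R\bar g_i\ge\bar g_j$, a contradiction. In the same way, $g\ge\underline g\in\mathcal C$ implies $\Pi g\ge\underline g$.

(ii) *Existence.* Define $f^m$ by applying $\Pi$ to $f^mp$ at the times $k2^{-m}$ and keeping $f^m$ constant in between. Let $s$ be such a time and let $g=f^m(s)p(s)$. Suppose that $|\log p_i-\log p_i(s)|\le\varepsilon$ on $[s,t]$ for all $i$, where $e^{2\varepsilon}\le R$.

The vector $\bar g_i=\max(g_i,\,e^{2\varepsilon}R^{-1}\max g)$ satisfies $g\le\bar g\le e^{2\varepsilon}g$ and $\max\bar g\le Re^{-2\varepsilon}\min\bar g$. So $\bar g\,p/p(s)$ stays in $\mathcal C$ on $[s,t]$. By (i) and induction, $f^m\le e^{2\varepsilon}f^m(s)$ on $[s,t]$. Symmetrically, $f^m\ge e^{-2\varepsilon}f^m(s)$. A subsequence of $f^m$ therefore converges locally uniformly to a positive continuous $f$, which satisfies (a).

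With $g^m=f^mp$, the ratio $g_i^m/\min g^m$ equals $R$ just after a sale of asset $i$, and equals $1$ just after a purchase. By the estimate above, each time has a neighborhood on which $f_i^m$ is monotone for all large $m$ in the subsequence. Hence $f$ has locally finite variation, $df^m\to df$ weakly, and (3.2) passes to the limit. If $g_i(t)<R\min g(t)$, then $f_i^m$ is nondecreasing near $t$ for large $m$, and so is $f_i$. The same argument applies to purchases, which proves (b).

(iii) *Uniqueness.* Let $f,f'$ be two solutions, let $g'=f'p$, and put $c=\max_if_i/f_i'$. This function is continuous and of locally finite variation. Recall that the variation measure of such a function gives no mass to its zero set. Hence, on the set of times at which the maximizing indices form a given set $J$, we have $df_i=c\,df_i'+f_i'\,dc$ for $i\in J$. On this set,
$$\Big(\sum_{i\in J}\theta_ig_i'\Big)dc=\sum_{i\in J}\theta_ip_i\,df_i-c\sum_{i\in J}\theta_ip_i\,df'_i.\tag{3.3}$$
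Suppose that some $i\in J$ has $Rg_i=\max g$. Any $j$ with $g_j=\max g$ then satisfies $g_j=Rcg_i'\ge cg_j'$, so $j\in J$. At such times all the sales of $f$ take place in $J$, and at other times $f$ makes no purchase in $J$. By (3.2), the first sum on the right of (3.3) is a nonpositive measure.

Likewise, if $i\in J$ has $g_i'=R\min g'$, any $j$ with $g_j'=\min g'$ satisfies $cg_j'=g_i/R\le g_j$, so $j\in J$. The second sum is therefore nonnegative. Thus $dc\le0$ and $f\le f'$. By symmetry, $f=f'$.

Consequently the whole sequence $f^m$ converges, which gives the measurability statement. □

## 4. A POTENTIAL FUNCTION

Suppose that $I$ has at least two elements. Operations on vectors of $\mathbb R^I$ are coordinatewise, and
$$\langle g\rangle=\sum_i\theta_ig_i,\qquad(g,h)=\langle gh\rangle,\qquad g^\circ=g-\langle g\rangle,\qquad\operatorname{osc}g=\max g-\min g.$$
Norms, gradients and Hessians refer to the space $\mathcal E=\{g:\langle g\rangle=0\}$ with the scalar product $(\cdot,\cdot)$. To each $Y\in\mathcal E$ we attach the numbers $y_+=1+\max Y$ and $y_-=1+\min Y$, and the symmetric operator
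$$A:\mathcal E\to\mathcal E,\qquad Ah=(Yh)^\circ.$$
It satisfies $(h,Ah)=\langle Yh^2\rangle$.

PROPOSITION 4.1. *There is a smooth function $K$ on $\{\eta\in\mathcal E:\operatorname{osc}\eta<2\}$, with $K(0)=0$, such that $Y=\nabla K(\eta)$ has the following properties.*

(a) *$y_->0$, $K(\eta)\le(\eta,Y)$, and $Y=0$ only for $\eta=0$.*

(b) *$2(y_+-y_-)/(y_++y_-)\le\operatorname{osc}\eta$.*

(c) *$D^2K(\eta)\ge1+A$, and the two operators are equal only if $A=0$.*

We shall obtain $K$ as a Legendre transform. On the simplex $\mathcal Y=\{Y\in\mathcal E:Y\ge-1\}$, define
$$\Phi(Y)=4\int_0^{1/2}\frac{1-m_s}{s}\,ds,\qquad m_s=\Big\langle\frac1{1+sY}\Big\rangle^{-1}.\tag{4.1}$$
The harmonic mean $m_s$ lies in $[1-s,1]$. The function $\Phi$ is smooth in a neighborhood of $\mathcal Y$, and $\Phi\ge\Phi(0)=0$ on $\mathcal Y$. Differentiation gives
$$\nabla\Phi(Y)=-4\int_0^{1/2}m_s^2\,\big((1+sY)^{-2}\big)^\circ\,ds.\tag{4.2}$$
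Three lemmas are needed.

LEMMA 4.2. *Let $Y\in\mathcal Y$, $Y_i=\max Y$ and $Y_j=\min Y$. Then*
$$(\nabla\Phi)_i-(\nabla\Phi)_j\ge2\,\frac{y_+-y_-}{y_++y_-}.$$

*Proof.* Put $\beta=Y_i+Y_j\ge-1$, $x_+=1+sY_i$ and $x_-=1+sY_j$. On $[x_-,x_+]$ we have the chord inequality $1/x\le(x_++x_--x)/(x_+x_-)$. Since $\langle1+sY\rangle=1$, it gives $m_s\ge x_+x_-/(1+s\beta)$. By (4.2), the difference to be estimated is at least
$$4\int_0^{1/2}\frac{x_+^2-x_-^2}{(1+s\beta)^2}\,ds=4(Y_i-Y_j)\Big[\frac{s^2}{1+s\beta}\Big]_0^{1/2}=\frac{2(Y_i-Y_j)}{2+\beta}.\qquad\square$$

For $\beta>-1$, set
$$G(\beta)=\int_0^{1/2}\frac{8s\,(sX^2+2-2s)}{X\,(2X^2-s)}\,ds,\qquad X=1+s\beta.$$
Note that $X>\frac12$, so that $2X^2>s$.

LEMMA 4.3. *If $Y>-1$, then $0<D^2\Phi(Y)\le G(A)$.*

*Proof.* The eigenvalues of $A$ exceed $-1$. Fix $s\in(0,\frac12]$ and write $x=1+sY$, $m=m_s$ and $N=1+sA$. Thus $Nh=(xh)^\circ$. For any $g\in\mathbb R^I$, one checks directly that
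$$N^{-1}g^\circ=\frac{g-m\langle g/x\rangle}{x},\qquad(g^\circ,N^{-1}g^\circ)=\langle g^2/x\rangle-m\langle g/x\rangle^2.\tag{4.3}$$
The second derivative of $m$ in a direction $h\in\mathcal E$ is $-2s^2m^2\big(\langle h^2/x^3\rangle-m\langle h/x^2\rangle^2\big)$. Therefore
$$(h,D^2\Phi\,h)=\int_0^{1/2}8s\,(g^\circ,N^{-1}g^\circ)\,ds,\qquad g=\frac{mh}{x}.\tag{4.4}$$

We express $g^\circ$ in terms of $N$. The vector $e=1-m/x$ belongs to $\mathcal E$. It satisfies $(e,Ne)=\langle xe^2\rangle=1-m$ and $m\langle h/x\rangle=-(e,h)$. The first identity of (4.3), applied to $h$, gives
$$g=mN^{-1}h-(e,h)(1-e),\qquad\text{so}\qquad g^\circ=mN^{-1}h+(e,h)\,e.$$
Put $\chi=N^{-1/2}h$, $\varphi=N^{1/2}e$ and $T=m+\varphi\otimes\varphi$. Then $g^\circ=N^{-1/2}\zeta$ with $\zeta=T\chi$, and hence
$$(g^\circ,N^{-1}g^\circ)=|N^{-1}\zeta|^2.$$
Since $|\varphi|^2=1-m$, we have $1-s\le m\le T\le1$. This shows first that $D^2\Phi>0$. It also shows that $(\zeta-(1-s)\chi,\ \chi-\zeta)\ge0$, whence
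$$|N^{-1}\zeta|^2\le|N^{-1}\zeta|^2+\frac2s\big(\zeta-(1-s)\chi,\ \chi-\zeta\big).$$

The right-hand side splits over an orthonormal eigenbasis of $A$. Consider one eigenvalue $\beta$, let $X=1+s\beta$, and let $\zeta_1,\chi_1,h_1$ be the corresponding coordinates. Its contribution is
$$-\Big(\frac2s-\frac1{X^2}\Big)\zeta_1^2+\frac{2(2-s)}s\,\zeta_1\chi_1-\frac{2(1-s)}s\,\chi_1^2.$$
This is a concave function of $\zeta_1$, with maximum $\chi_1^2\,(sX^2+2-2s)/(2X^2-s)$. It remains to use $\chi_1^2=h_1^2/X$ and to integrate in (4.4). □

LEMMA 4.4. *For $\beta>-1$ we have $G(\beta)\le1/(1+\beta)$, with equality only for $\beta=0$.*

*Proof.* The integrand of $G$ equals
$$\frac{8s}{X^3}+\beta^2\,\frac{8s^4(1+X)^2}{X^3(2X^2-s)}.$$
Put $Z=1+\beta/2>\frac12$ and $\sigma=2s$, so that $X=1-\sigma+\sigma Z$. The first term has integral
$$\int_0^1\frac{2\sigma}{X^3}\,d\sigma=\frac1{Z^2}=\frac1{1+\beta}-\frac{\beta^2}{4Z^2(2Z-1)}.\tag{4.5}$$
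It thus suffices to prove that
$$Q:=Z^2(2Z-1)\int_0^1\frac{\sigma^4(1+X)^2}{X^3(2X^2-\sigma/2)}\,d\sigma<1.$$
Since $2X^2-\sigma/2\ge(2X-1)(2X+1)/2$, we have
$$Q\le\int_0^1\sigma^4\,\frac{Z^2}{X^2}\,\frac{2Z-1}{2X-1}\,k(X)\,d\sigma,\qquad k(X)=\frac{2(1+X)^2}{X(2X+1)}=1+\frac{3X+2}{X(2X+1)}.$$

If $Z\le1$, then $Z\le X$ and $k(X)\le k(\frac12)=\frac92$. Hence $Q\le\frac9{10}$.

If $Z\ge1$, then $X\ge1$, $\sigma(2Z-1)\le2X-1$, $\sigma Z\le X$ and $k(X)\le1+5/(3X)$. Hence
$$Q\le\int_0^1\sigma\,d\sigma+\frac53\,Z^2\int_0^1\frac{\sigma^3}{X^3}\,d\sigma.$$
Here $\sigma^2$ increases with $\sigma$ and $X^{-3}$ does not. Chebyshev's inequality for the probability measure $2\sigma\,d\sigma$, together with (4.5), gives $\int_0^12\sigma^3X^{-3}d\sigma\le\frac12Z^{-2}$. So $Q\le\frac12+\frac5{12}<1$. □

*Proof of Proposition 4.1.* Let $K(\eta)=\max_{Y\in\mathcal Y}\{(\eta,Y)-\Phi(Y)\}$, and let $Y$ be a maximizer. Suppose that $\operatorname{osc}\eta<2$ and that $Y_j=-1$ for some $j$. Choose $i$ with $Y_i=\max Y$. The direction $e_j/\theta_j-e_i/\theta_i$ is feasible. By Lemma 4.2, the derivative of the objective in this direction is at least $2-\operatorname{osc}\eta>0$, which is impossible.

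Hence $Y>-1$ and $\nabla\Phi(Y)=\eta$. As $D^2\Phi>0$, the maximizer is unique and depends smoothly on $\eta$, with $\nabla K=Y$ and $D^2K=(D^2\Phi)^{-1}$. Now (a) follows from $\Phi\ge0$ and $\nabla\Phi(0)=0$, and (b) follows from Lemma 4.2. Lemmas 4.3 and 4.4 give $D^2K\ge G(A)^{-1}\ge1+A$, and $G(A)^{-1}\ne1+A$ when $A\ne0$. This is (c). □

## 5. THE LOWER BOUND

The next inequality is in the spirit of the master equation of Fernholz (2002), with transaction costs included. Square brackets denote quadratic variation.

THEOREM 5.1. *Let the prices be positive continuous semimartingales. Let $\theta\in\Delta$, $w>\ell$ and*
$$\kappa=\frac2w\tanh\frac{w-\ell}2.$$
*There is a continuous adapted process $\vartheta$, with values in $\Delta$ and with support $I$, such that the band policy satisfies*
$$\log\frac{W(T)}{W(0^-)}\ge-w-2\ell+\sum_i\int_0^T\vartheta_i\,d\log P_i+\frac\kappa2\sum_i\int_0^T\vartheta_i\,d\big[\log P_i-\theta\cdot\log P\big].\tag{5.1}$$
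*Moreover, $\max_I(\vartheta_i/\theta_i)\le e^{w-\ell}\min_I(\vartheta_i/\theta_i)$.*

*Proof.* If $I$ has one element, take $\vartheta=\theta$. Otherwise put $\xi=\log z$ and
$$u(\xi)=\langle\xi\rangle+\kappa^{-1}K(\kappa\xi^\circ),\qquad Y=\nabla K(\kappa\xi^\circ),\qquad\vartheta_i=\theta_i(1+Y_i).$$
Since $\operatorname{osc}\xi\le w$ and $\kappa w<2$, the function $u$ is smooth on a neighborhood of the band, and $\partial u/\partial\xi_i=\vartheta_i$. Proposition 4.1(b) gives
$$\frac{y_+-y_-}{y_++y_-}\le\tanh\frac{w-\ell}2,\qquad\text{that is,}\qquad y_+\le e^{w-\ell}y_-.\tag{5.2}$$
This proves the last assertion.

We apply Itô's formula to $u(\xi)$, where $d\xi_i=d\log P_i+d\psi_i/\psi_i$. By Definition 3.1(b), (c) and (5.2), the contribution of the trades is nonnegative:
$$\sum_i\frac{1+Y_i}{z_i}\,\theta_iP_i\,d\psi_i\ \ge\ \frac{e^{-\ell}y_--e^{-w}y_+}{\min z}\sum_i\theta_iP_i\,d\psi_i^-\ \ge\ 0.$$
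By Proposition 4.1(c), for all $h\in\mathbb R^I$,
$$\sum_{i,j}\frac{\partial^2u}{\partial\xi_i\partial\xi_j}h_ih_j=\kappa\,(h^\circ,D^2K\,h^\circ)\ge\kappa\sum_i\vartheta_i\big(h_i-\langle h\rangle\big)^2.\tag{5.3}$$
Therefore $u(\xi(T))-u(\xi(0))$ is at least the sum of the integrals in (5.1).

Finally, $u(\xi(0))=\log W(0^-)-\ell$. By Proposition 4.1(a) and (3.1),
$$u(\xi)\le\sum_i\vartheta_i\xi_i\le\max\xi\le w+\log\langle z\rangle\le w+\ell+\log W.\qquad\square$$

*Proof of Theorem 2.1(i).* Take $w=w_\ell$. Then $\kappa=\kappa_\ell$ by (2.4). Since $\theta$ maximizes $H_\kappa$, the derivatives $b_i+\frac\kappa2(a_{ii}-2(a\theta)_i)$ are equal for all $i\in I$. So $b_i+\frac\kappa2v_i(\theta)$ does not depend on $i\in I$, and averaging with the weights $\theta_i$ shows that it equals $H_\kappa(\theta)$. Inequality (5.1) becomes
$$\log W(T)\ge\log W(0^-)-w_\ell-2\ell+TH_\kappa(\theta)+\int_0^T\vartheta\cdot dB.$$
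The integrand is bounded. The stochastic integral thus has mean zero and is $o(T)$ almost surely. □

*Proof of Theorem 2.1(iii).* Suppose that $\theta$ is neither a vertex nor the midpoint of an edge. We first show that $A=0$ implies $Y=0$. Testing $A=0$ on $h=e_i/\theta_i-e_j/\theta_j$ gives $Y_i/\theta_i+Y_j/\theta_j=0$ for all $i\ne j$ in $I$. If $I$ has at least three elements, this forces $Y=0$. If $I=\{i,j\}$, it does so too, because $\langle Y\rangle=0$ and $\theta_i\ne\theta_j$.

Write $a=\sum_kh_k\otimes h_k$ and restrict the $h_k$ to $I$. The vectors $h_k^\circ$ span $\mathcal E$, since $a$ is positive definite on vectors with zero sum. In using (5.3) we discarded the drift
$$D(\xi^\circ)=\frac\kappa2\sum_k\big(h_k^\circ,(D^2K-1-A)h_k^\circ\big).$$
By Proposition 4.1, $D$ is continuous and nonnegative on the compact set $\{\xi^\circ\in\mathcal E:\operatorname{osc}\xi^\circ\le w\}$, and it vanishes only at $0$.

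Let $\phi$ be a smooth function of $\xi^\circ$, with support in the interior of this set and equal to $|\xi^\circ|^2$ near $0$. Trades do not affect $\phi$. Its drift $\mathcal G\phi$ is continuous, and it is positive at $0$. For small $\delta>0$, the function $D+\delta\,\mathcal G\phi$ is therefore bounded below by some $\delta'>0$. Repeating the previous proofs with $u+\delta\phi$ in place of $u$ gives $\pi\ge H_\kappa(\theta)+\delta'$. □

## 6. THE WORST MARKET

We bound $\pi$ from above by a shadow price, a method used for one stock by Kallsen and Muhle-Karbe (2010) and Gerhold, Muhle-Karbe, and Schachermayer (2013). In this section $w=w_\ell$ and $\kappa=\kappa_\ell$.

*Proof of Theorem 2.1(ii).* Choose two assets, labelled $+$ and $-$, with $\ell_++\ell_-=2\ell$. Give them a common growth rate $b_+=b_-=\bar b$. Give every other asset a growth rate at most $\bar b-C$, where $C$ will be taken large. Let $\sigma^2>0$ be the variance rate of $B_+-B_-$.

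Let $\eta$ be the Brownian motion $B_+-B_-$ reflected in $[-w,w]$. Put
$$\omega=\frac{\kappa\eta}2\in[-\tau,\tau],\qquad q=\eta-2\operatorname{artanh}\omega.$$
As a function of $\eta$, $q$ has derivative $1-\kappa/(1-\omega^2)$. By (2.4), this derivative is nonnegative and vanishes at $\pm w$. So $q$ increases from $-\ell$ to $\ell$, and Itô's formula for $q$ has no local time term.

Set $q_\pm=\mp\ell_\pm q/(2\ell)$, and $q_k=0$ for the other assets. Then $|q_k|\le\ell_k/2$ for all $k$. The shadow wealth $\tilde W=\sum_ke^{q_k}x_k$ is therefore at least $W$, and no trade increases it. Hence, for every admissible policy,
$$E\log W(T)\le\log\tilde W(0^-)+E\int_0^T\max_{\theta'\in\Delta}\tilde H_t(\theta')\,dt.\tag{6.1}$$
Here $\tilde H_t$ is the function $H_1$ formed with the drift and covariance, at time $t$, of the logarithms of the shadow prices $\tilde P_k=e^{q_k}P_k$. These covariances and the drifts of the $q_k$ are bounded in terms of $a$ and the costs. For large $C$, moving weight from any other asset to the asset $+$ thus increases $\tilde H_t$. So the maximum in (6.1) is attained on the edge joining $e_+$ and $e_-$. For the same reason, $y^*$ and $\theta$ lie on this edge, and by symmetry both are its midpoint.

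The process $\log(\tilde P_+/\tilde P_-)=B_+-B_--q$ has volatility $\varsigma=\kappa\sigma/(1-\omega^2)$ and drift $\omega\varsigma^2/2$. Let $d_t$ be the drift of the bounded process $(q_++q_-)/2$. For the weights $(1\pm s)/2$ on the two assets,
$$\tilde H_t=\bar b+d_t+\frac{s\omega\varsigma^2}4+\frac{(1-s^2)\varsigma^2}8\le\bar b+d_t+\frac{(1+\omega^2)\varsigma^2}8.\tag{6.2}$$
The quantity $E\int_0^Td_t\,dt$ is bounded in $T$. The reflected Brownian motion is ergodic, with uniform invariant law. Consequently
$$\pi\le\bar b+\frac{\kappa^2\sigma^2}8\cdot\frac1{2\tau}\int_{-\tau}^\tau\frac{1+\omega^2}{(1-\omega^2)^2}\,d\omega=\bar b+\frac{\kappa^2\sigma^2}{8(1-\tau^2)}=\bar b+\frac{\kappa\sigma^2}8.$$
At the midpoint, $\Gamma=\sigma^2/8$. The right-hand side is thus $H_\kappa(\theta)$, and part (i) gives equality. □

## 7. CONSEQUENCES

### 7.1. Unknown Correlations

Once its target is chosen, the band policy uses no further information about the market. This yields an exact solution of a robust problem with arbitrarily many stocks.

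PROPOSITION 7.1. *Let $n$ be even, let all stocks have the same $\ell_i$, and fix $\bar b\ge r$ and $v>0$. Let $\theta$ put the weight $1/n$ on each stock. Consider all markets with $P_0(t)=e^{rt}$ and $\log P_i(t)=\bar bt+M_i(t)$, where $M$ is a continuous martingale starting at $0$, with a bounded, possibly singular, covariance process $a(t)$ such that*
$$(e_i-\theta)\cdot a(t)(e_i-\theta)=v,\qquad i=1,\dots,n.$$
*The largest growth rate that a policy can guarantee in all these markets is $\bar b+\kappa_\ell v/2$. The band policy with target $\theta$ and width $w_\ell$ guarantees it.*

*Proof.* The guarantee follows from (5.1). For the converse, take $M_i=\sqrt v\,B$ for half of the stocks and $M_i=-\sqrt v\,B$ for the others, where $B$ is a standard Brownian motion. Give the two groups the shadow prices $\tilde P_\pm$ of Section 6, with $\sigma=2\sqrt v$. Here $d_t=0$. If the two groups have total weights $(c\pm s)/2$, with $c\le1$, then
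$$\tilde H_t=c\bar b+(1-c)r+\frac{s\omega\varsigma^2}4+\frac{(c-s^2)\varsigma^2}8.$$
The bound (6.2) still holds. No policy grows faster than $\bar b+\kappa_\ell\sigma^2/8=\bar b+\kappa_\ell v/2$. □

### 7.2. The No-Transaction Region

We return to the model of Section 2. Let $\mathcal A$ be the generator of the position $S$ in the absence of trades. Akian, Sulem, and Taksar (2001, Prop. 7.1, Thm. 7.2, and the proof of Thm. 8.2) construct a concave function $V$ with $V(cS)=\log c+V(S)$ for $c>0$. In the open orthant it is a viscosity solution of
$$\max\Big\{\mathcal AV-\pi,\ \max_{i\ge1}\big(\partial_iV-(1+\lambda_i)\partial_0V\big),\ \max_{i\ge1}\big((1-\mu_i)\partial_0V-\partial_iV\big)\Big\}=0.$$
Suppose that at a point $S>0$ the function $V$ has a supergradient $p$ with $(1-\mu_i)p_0<p_i<(1+\lambda_i)p_0$ for all $i\ge1$. Such a point lies strictly within the no-transaction region. By homogeneity $p\cdot S=1$, so the weights $\vartheta_i=p_iS_i$ define a point of $\Delta$.

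PROPOSITION 7.2. *For every $n$ and all costs, these weights satisfy*
$$(\vartheta-y^*)\cdot a(\vartheta-y^*)\le2(1-\kappa_\ell)\,\Gamma(y^*).$$

*Proof.* The test function argument is standard; compare Lemma 8.1 of Akian, Sulem, and Taksar (2001) and Corollary 3.1 of Jeon, Kim, and Oh (2026). By concavity and homogeneity, $S'\mapsto V(S)+\log(p\cdot S')$ touches $V$ from above at $S$. Applying $\mathcal A$ to this function at $S$ gives $H_1(\vartheta)$, and its gradient terms in the variational inequality are negative. Hence $H_1(\vartheta)\ge\pi$. On the other hand, $H_1(\vartheta)\le\pi^*-\frac12(\vartheta-y^*)\cdot a(\vartheta-y^*)$. Corollary 2.2 completes the proof. □

This extends to all dimensions, as an upper bound, the cube-root law for the size of the no-transaction region.

### 7.3. Other Risk Aversions

PROPOSITION 7.3. *Let $\gamma\ge0$, $\gamma\ne1$, and $k=1-\max(1,\gamma)(1-\kappa_\ell)$. Let $\theta$ maximize $F(\theta)=H_k(\theta)+\frac{1-\gamma}2\,\theta\cdot a\theta$ on $\Delta$. Then the band policy with target $\theta$ and width $w_\ell$ satisfies*
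$$\liminf_{T\to\infty}\frac{\log E[W(T)^{1-\gamma}]}{(1-\gamma)T}\ge F(\theta).$$

With $k$ replaced by $1$, the maximum of $F$ would be the frictionless optimum.

*Proof.* The stochastic exponential of $(1-\gamma)\int\vartheta\cdot dB$ has mean one. By (5.1), it is therefore enough to prove that
$$\sum_i\vartheta_i\Big(b_i+\frac{\kappa_\ell}2v_i\Big)+\frac{1-\gamma}2\,\vartheta\cdot a\vartheta\ge F(\theta),\qquad v_i=v_i(\theta).\tag{7.1}$$
For every constant $c$,
$$\vartheta-\theta=\sum_{i\in I}\vartheta_i\,(1-c\theta_i/\vartheta_i)\,(e_i-\theta).$$
Take $c=2y_+y_-/(y_++y_-)$. By (5.2), $|1-c\theta_i/\vartheta_i|\le\tau$, so the Cauchy–Schwarz inequality gives $(\vartheta-\theta)\cdot a(\vartheta-\theta)\le\tau^2\sum_i\vartheta_iv_i$. Since $k=\kappa_\ell-(\gamma-1)^+\tau^2$, the left-hand side of (7.1) is at least
$$\sum_i\vartheta_i\Big(b_i+\frac k2v_i+(1-\gamma)(a\theta)_i\Big)-\frac{1-\gamma}2\,\theta\cdot a\theta.$$
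By the first-order conditions at $\theta$, the term in parentheses does not depend on $i\in I$. We may thus replace $\vartheta$ by $\theta$, and we obtain $F(\theta)$. □

## 8. COMPUTATION OF THE BOUND

Formula (2.3) gives the following rounded values.

| $\ell$ | 0.001 | 0.01 | 0.1 | 1 |
|---|---|---|---|---|
| $w_\ell$ | 0.18 | 0.40 | 0.93 | 2.73 |
| $\kappa_\ell$ | 0.992 | 0.963 | 0.845 | 0.512 |

We have $1-\kappa_\ell\sim(3\ell/4)^{2/3}$ as $\ell\to0$, and $\kappa_\ell\sim2/\ell$ as $\ell\to\infty$.

The target is found by solving a Merton problem. In terms of the stock weights,
$$H_\kappa(\theta)=r+\sum_{i=1}^n\Big(\alpha_i-r-\frac{1-\kappa}2a_{ii}\Big)\theta_i-\frac\kappa2\sum_{i,j=1}^na_{ij}\theta_i\theta_j.$$
The bound and the policy thus require one scalar equation and one concave quadratic program, whatever the number of stocks.

*An Example with Two Stocks.* Take the data of Akian, Sulem, and Taksar (2001, Sec. 9.3): $r=0.07$, $\alpha=(0.09,0.11)$, $a_{11}=0.048$, $a_{12}=0.028$, $a_{22}=0.102$, and $\ell_1=\ell_2=\log1.01$. Then $\kappa_\ell\approx0.963$, and the target stock weights are approximately $(0.223,0.327)$. The band policy is guaranteed a growth rate of about $0.07836$. The Merton rate is about $0.07885$, and their numerical solution of the variational inequality gives $\pi\approx0.0785$.
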